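\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cT}{\mathcal T}
\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}

\begin{document}
\title{The optimal limit law of the delay time for early and late change points, and a sequential rank test that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit laws of delay times are known for many sequential change point tests, and they have been used to compare kernels such as the difference of means and the Wilcoxon kernel. We determine the best limit law that any test can have and show that it can be attained without choosing a kernel. If the change occurs at monitoring time $k^*$ and the log-likelihood ratio has mean $I$ and variance $V$ after the change, this law is normal with mean $\log(k^*I)/I$ and variance $V\log(k^*I)/I^3$. Even a test that knows both distributions can beat it only at a vanishing fraction of change times. A single rank test, whose false alarm probability is controlled in finite samples over an infinite horizon, attains it for piecewise monotone likelihood ratios. This holds for early and late, fixed and local changes. For likelihood ratios of bounded $p$-variation, the additional delay caused by not knowing the distributions has the exact order $(\log(k^*I))^{p/(p+2)}/I$, and the optimal law is attainable if and only if $p<2$. For general classes we give a necessary and sufficient entropy condition. The observations are independent, except in an extension of the limit law to autoregressive time series with unknown coefficients.
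\end{abstract}

\section{Introduction}
Sequential change detection goes back to Page \cite{Page}. In the formulation of Chu, Stinchcombe and White \cite{Chu}, a historic sample $X_1,\dots,X_m$ without a change is available, new observations are monitored indefinitely, and the probability of ever raising a false alarm is kept below a level $\alpha$. A procedure is then judged by its delay after a change at monitoring time $k^*$. Limit laws for this delay were first obtained for early changes, see \cite{AH,Fremdt}. Kirch and Stoehr \cite{KS} derived them for early and late changes $k^*=\lfloor\lambda m^\beta\rfloor$ and for statistics
\begin{equation}\label{eq:U}
\frac1m\sum_{i=1}^m\sum_{j=m+1}^{m+k}\big(h(X_i,X_j)-\theta\big),
\end{equation}
where $\theta$ is the mean of the kernel $h$ when there is no change. Degenerate kernels are treated in \cite{BHT}.

Kirch and Stoehr use their limit laws as a measure of efficiency. They find that the difference-of-means (DOM) kernel $h(x,y)=x-y$ is faster for normal data, whereas the Wilcoxon kernel $h(x,y)=1_{\{x<y\}}$ is faster for heavier tails. Their comparison raises two questions. Is there a best limit law for the delay? If so, can it be reached without knowing which kernel suits the data?

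The existing optimality results for nonparametric monitoring concern the order of the delay and its leading constant. Logarithmic delays are obtained in \cite{Yu} and, also for dependent data, by Bastian and Kutta \cite{TWIN}. A lower bound in terms of the Kullback--Leibler information $I$ is given in \cite{LPO}. The closest work is that of Bhattacharyya and Ramdas \cite{BR}, whose distribution-free conformal procedure attains the optimal first-order delay $(1+o(1))\log k^*/I$ for late changes. A first-order statement does not determine the limit law, because the random fluctuations of the delay are only of order $\sqrt{\log k^*}$. We show that this distinction is essential. First-order optimality needs no regularity of the likelihood ratio, but no procedure has the optimal limit law for all changes.

With $\Lambda=\log(k^*I)$, and $V$ the variance of the log-likelihood ratio, our results are the following.
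\begin{itemize}
\item Outside a sparse set of change times, the delay of every procedure is asymptotically at least $N(\Lambda/I,\Lambda V/I^3)$ in the stochastic order (Theorem~\ref{thm:lower}).
\item One rank test, with level $\alpha$ for every $m$, has exactly this limit law for piecewise monotone likelihood ratios (Theorems~\ref{thm:level} and~\ref{thm:main}). For a fixed change the only further condition is $0<V<\infty$. The result extends to autoregressions (Theorem~\ref{thm:ar}).
\item For likelihood ratios of bounded $p$-variation, the additional delay is of exact order $\Lambda^{p/(p+2)}/I$, and the same test attains this order for all $p\ge1$ (Theorem~\ref{thm:price}). The boundary $p=2$ is an instance of a general entropy criterion (Theorem~\ref{thm:entropy}).
\end{itemize}
To our knowledge, these are the first results that establish the optimality of a distribution-free monitoring procedure at the level of its limit law.

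Several of our tools are classical. Ranks have been used for monitoring in \cite{BF,GP,Vovk}. The change of measure behind the lower bounds is that of \cite{Lai}, and the asymptotic normality of first passage times is well known \cite{Siegmund}. Penalized dyadic partitions come from \cite{BC,BS,Donoho}, scale-dependent thresholds from \cite{DS}, and our penalty is a calibration of $p$-values in the sense of \cite{VW}. The balance between entropy and information in Section~\ref{sec:price} is familiar from universal coding \cite{MF,YB}.

Section~\ref{sec:delay} introduces the test, states the results and explains the main proof ideas. Section~\ref{sec:comp} returns to the DOM and Wilcoxon procedures. Conclusions are drawn in Section~\ref{sec:concl}, and Section~\ref{sec:proofs} contains the proofs.

\section{Optimal asymptotic delay times}\label{sec:delay}
Let $X_1,X_2,\dots$ be independent with
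\[
X_i\sim F\quad(i\le m+k^*),\qquad X_i\sim G\quad(i>m+k^*),
\]
where $F$ is continuous, $G\ll F$ and $G\ne F$. All of $F$, $G$ and $k^*$ may depend on $m$. Limits are taken as $m\to\infty$, and the index $m$ is mostly suppressed. We write $P_\infty$ for the law without a change.

A \emph{procedure} is a stopping time $\sigma$ such that $\{\sigma\le k\}$ depends on $X_1,\dots,X_{m+k}$ and possibly on independent auxiliary variables. It has level $\alpha\in(0,1)$ if $P_\infty(\sigma<\infty)\le\alpha$.

The variables $U_j=F(X_{m+k^*+j})$, $j\ge1$, have the density $r=(dG/dF)\circ F^{-1}$ on $[0,1)$. We denote their law by $\mu$ and put
\[
I=\int r\log r,\qquad V=\int r(\log r-I)^2,\qquad \Lambda=\log(k^*I),\qquad \varrho=\log\log k^* .
\]

\begin{assumption}\label{ass:1}
$k^*\to\infty$, $I=O(1)$, $V=O(I)$ and $\Lambda\ge\varrho^3$.
\end{assumption}

For $k^*=\lfloor\lambda m^\beta\rfloor$ this allows sublinear ($0<\beta<1$), linear ($\beta=1$) and superlinear ($\beta>1$) changes. The change may be fixed, or local with $I\asymp m^{-\gamma}$ for any $\gamma\in(0,\beta)$.

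Our benchmark is the likelihood ratio test that starts exactly at the change. Let
\[
L_\ell=\sum_{j=1}^{\ell}\log r(U_j),\qquad T(x)=\inf\{\ell\ge1:L_\ell\ge x\}.
\]

\begin{definition}
The excess delay of a procedure $\sigma$ is $\cD(\sigma)=I\,\big(\sigma-k^*-T(\Lambda)\big)$.
\end{definition}

The factor $I$ puts fixed and local changes on the same scale.

\subsection{Monitoring statistic and threshold selection}\label{sec:stat}
We use the data only through the sequential ranks
\[
R_k=\frac1{m+k}\Big(\xi_k+\sum_{i<m+k}1_{\{X_i<X_{m+k}\}}\Big),\qquad k\ge1,
\]
where the $\xi_k$ are independent auxiliary variables, uniform on $(0,1)$. Under $P_\infty$ the $R_k$ are independent and uniform on $(0,1)$, by the classical independence of sequential ranks \cite{BN}.

A \emph{cell} of depth $j\ge0$ is an interval $C=[i2^{-j},(i+1)2^{-j})\subset[0,1)$. It has length $|C|$ and is the parent of its halves $C^-$ and $C^+$. A \emph{tree} $\cT$ is a finite, possibly empty, set of cells that is closed under taking parents. Splitting all cells of $\cT$ partitions $[0,1)$ into $|\cT|+1$ cells, called the \emph{leaves}.

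For a window $(s,k]$ of monitoring times, let $n_C$ be the number of $t\in(s,k]$ with $R_t\in C$. With $0\log0=0$, put
\begin{equation}\label{eq:y}
y_C=n_{C^-}\log\frac{2n_{C^-}}{n_C}+n_{C^+}\log\frac{2n_{C^+}}{n_C}.
\end{equation}
This is the log-likelihood ratio statistic of a sign test inside $C$. The \textbf{monitoring statistic} combines these tests over the best tree:
\begin{equation}\label{eq:Gamma}
\Gamma(s,k)=\max_{\cT}\sum_{C\in\cT}\Big(y_C-\log\big(3(2+y_C)^2\big)\Big).
\end{equation}
Cells with $n_C\le1$ contribute negative terms, so the maximum is found by pruning a finite tree from the bottom up.

Let $\nu_k=\lfloor\log_2k\rfloor+1$, and draw independent offsets $o_i$, uniform on $\{0,\dots,2^i-1\}$. A window $(s,k]$ with $0\le s<k$ is \emph{admissible} if, for some $i\ge0$,
\[
s\equiv k\equiv o_i\pmod{2^i}\qquad\text{and}\qquad k-s\le2^i\nu_k .
\]
At most $\nu_k^2$ admissible windows end at time $k$. The offsets spread the false alarm probability evenly over time. There is an \emph{alarm at time $k$} if some admissible window satisfies
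\[
\Gamma(s,k)>c(s,k):=\log\frac{4\,k\,\nu_k^5}{\alpha\,(k-s)}.
\]
The test stops at the time $\tau$ of the first alarm. As in \cite{KS}, we also consider the time $\kappa$ of the first alarm after $k^*$. Then $\tau\le\kappa$, with equality unless there is a false alarm.

\begin{theorem}\label{thm:level}
For every $m$, every continuous $F$ and every $k\ge1$,
\[
P_\infty(\text{alarm at time }k)\le\frac{\alpha}{2k\nu_k^2}.
\]
In particular, $P_\infty(\tau<\infty)\le\alpha$.
\end{theorem}

\subsection{A lower bound for all procedures}\label{sec:lower}
A procedure can spend its whole false alarm probability on one change time, so no useful lower bound holds for every $k^*$. The exceptional times are rare, however, and they can be chosen independently of the alternative.

\begin{theorem}\label{thm:lower}
For every procedure $\sigma$ and every $F$ there is a set $\mathcal E\subset\mathbb N$ with
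\[
|\mathcal E\cap[N,2N]|\le 2N/\log N\qquad(N\ge3)
\]
and the following property. For any sequence of procedures, and any changes that satisfy Assumption~\ref{ass:1} and $k^*\notin\mathcal E$,
\[
P\big(\sigma>k^*,\ \cD(\sigma)<-4\varrho\big)\to0 .
\]
\end{theorem}

The procedure may depend on $F$ and $G$. For $k^*=\lfloor\lambda m^\beta\rfloor$, the exceptional $\lambda$ in a compact subset of $(0,\infty)$ have Lebesgue measure $O(1/\log m)$.

\subsection{Asymptotic distribution of the delay time}\label{sec:law}
\begin{assumption}\label{ass:2}
One of the following holds.
\begin{itemize}
\item[(a)] Fixed change: $r$ does not depend on $m$, and $0<V<\infty$.
\item[(b)] Local change: $I\to0$ and $\int|r-1|^3=O(I^{3/2})$.
\end{itemize}
\end{assumption}

For $p\ge1$ let $v_p(g)=\sup(\sum_i|g(u_{i+1})-g(u_i)|^p)^{1/p}$ be the $p$-variation, where the supremum is over finite increasing sequences. Like the ranks, it is invariant under increasing changes of scale. Let $\cR_p(B)$ be the class of densities with
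\[
0<I\le B\qquad\text{and}\qquad v_p(\sqrt r)^2\le B\,I .
\]
These densities are bounded by $(1+B)^2$, so that $V=O(I)$ on the class.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Suppose that $r$ is piecewise monotone with a bounded number of pieces, or that $r\in\cR_p(B)$ for some fixed $p<2$ and $B$. Then $\cD(\kappa)=o_P(\sqrt\Lambda)$ and
\begin{equation}\label{eq:law}
\frac{\kappa-a_m}{b_m}\overset{D}{\longrightarrow}N(0,1),\qquad\text{where}\quad a_m=k^*+\frac{\Lambda}{I},\quad b_m=\sqrt{\frac{\Lambda V}{I^3}} .
\end{equation}
The same limit holds for $\tau$ conditionally on $\tau>k^*$. Moreover, every procedure $\sigma$ of level $\alpha$ satisfies, for $k^*\notin\mathcal E$ and all $x\in\mathbb R$,
\begin{equation}\label{eq:best}
\limsup_{m\to\infty}P\Big(\frac{\sigma-a_m}{b_m}\le x\,\Big|\,\sigma>k^*\Big)\le\Phi(x).
\end{equation}
\end{theorem}

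A piecewise monotone $r$ may have jumps, zeros and poles. Shifts of the normal, Laplace and logistic distributions have one monotone piece, and shifts of a $t$-distribution have three. In all these examples Assumption~\ref{ass:2} holds for fixed shifts and for shifts $d\to0$. For the latter, $I\asymp d^2$ and $\int|r-1|^3=O(|d|^3)$, by direct calculation in the normal case and because the log-density is Lipschitz in the other cases.

\subsection{The price of not knowing the kernel}\label{sec:price}
We now identify the order of the excess delay. Write $P_{k,r}$ for the law with a change of likelihood ratio $r$ at time $k$.

\begin{theorem}\label{thm:price}
Fix $p\ge1$.
\begin{itemize}
\item[a)] If Assumption~\ref{ass:1} holds and $r\in\cR_p(B)$ for a fixed $B$, then $\cD(\kappa)=O_P(\Lambda^{p/(p+2)})$.
\item[b)] There are absolute constants $B_0,c_0>0$ with the following property. Let $N\in\mathbb N$ and $a\in(0,1]$ satisfy $\Lambda_0:=\log(Na^2)\to\infty$. For every $F$ and every sequence of procedures $\sigma$ there are densities $r\in\cR_p(B_0)$ with $I\asymp a^2$, monotone if $p=1$, such that
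\begin{equation}\label{eq:price}
\frac1N\sum_{N<k\le2N}P_{k,r}\Big(\sigma>k,\ \cD(\sigma)\le c_0\Lambda_0^{p/(p+2)}\Big)\to0 .
\end{equation}
\item[c)] Let $p=2$ and $a=1$ in b). Then \eqref{eq:price} holds along a subsequence for a single density $r\in\cR_2(B_0)$ that does not depend on $m$. It takes values in $[1/3,5/3]$ and is H\"older continuous with exponent $1/2$.
\end{itemize}
\end{theorem}

For the monotone members of $\cR_1(B)$, $B\ge B_0$, the best possible delay therefore has three parts. These are the mean $\Lambda/I$, the fluctuation of the benchmark, and a worst-case cost of order $\Lambda^{1/3}/I$ for learning the kernel. At $p=2$ the cost reaches the order $b_m$ of the fluctuation. By c), every procedure of level $\alpha$ then misses the law \eqref{eq:law} for some fixed change and most change times, even if it knows $F$.

The next theorem explains the boundary $p=2$. Let $r_j$ be the function obtained by averaging $r$ over the cells of depth $j$.

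\begin{theorem}\label{thm:entropy}
Let $\cR$ be a class of densities with $1/B\le r\le B$, $I\ge1/B$ and $\sup_{r\in\cR}\int(r-r_j)^2=o(j^{-1/2})$. Let $M(\varepsilon)$ be the largest size of an $\varepsilon$-separated subset of $\cR$ in $L^2[0,1]$. If
\begin{equation}\label{eq:entropy}
\varepsilon^2\log M(\varepsilon)\to0\qquad(\varepsilon\to0),
\end{equation}
then there is a rank procedure $\sigma$, of level $\alpha$ for all $m$ and $F$, with $\cD(\sigma)^+=o_P(\sqrt\Lambda)$ along all sequences $r\in\cR$ and $k^*\to\infty$. If \eqref{eq:entropy} fails, then no procedure of level $\alpha$ has this property, even for a single known $F$.
\end{theorem}

The condition on $r_j$ asks only for logarithmic smoothness, and it ensures that the ranks resolve $r$. By Sudakov's theorem, \eqref{eq:entropy} holds for every class that is Donsker under the uniform law.

\subsection{Autoregressive time series}\label{sec:ar}
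Consider the mean change model
\[
X_t=Y_t+d\,1_{\{t>m+k^*\}},\qquad Y_t=\sum_{i=1}^{p_0}\phi_iY_{t-i}+\epsilon_t,\qquad d=O(1).
\]
Here $(Y_t)$ is a fixed causal stationary autoregression of known order, observed from time $1-p_0$ on. The innovations are i.i.d., not necessarily centered, with finite variance and a bounded, continuous, positive density. In this subsection $F$ and $G$ are the laws of $\epsilon_t$ and $\epsilon_t+d'$, where $d'=d(1-\sum_i\phi_i)$, and $U_j=F(\epsilon_{m+k^*+j}+d')$.

At time $k$, compute the least squares estimator of $\phi$, with intercept, from the first $\lfloor(m+k)/2\rfloor$ observations. Form the ball of radius $(m+k)^{-1/2}\log(m+k)$ around it. Raise an alarm if, for \emph{every} $\psi$ in this ball, the residuals $X_t-\sum_i\psi_iX_{t-i}$ produce an alarm at time $k$ in the sense of Section~\ref{sec:stat}. The same auxiliary variables are used for all $\psi$.

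\begin{theorem}\label{thm:ar}
This procedure satisfies $\limsup_m P_\infty(\tau<\infty)\le\alpha$, and Theorems~\ref{thm:lower}, \ref{thm:main} and~\ref{thm:price}\,a) remain valid.
\end{theorem}

\subsection{Main proof ideas}\label{sec:ideas}
Let $e_C$ be given by \eqref{eq:y} with the counts replaced by $\mu$-masses, and let
\[
I_C=\int_Cr\log\frac{r\,|C|}{\mu(C)} .
\]
Thus $e_C$ is the information gained by splitting $C$ once, and $I_C$ is all the information inside $C$. Both are nonnegative, $I_{[0,1)}=I$, and
\begin{equation}\label{eq:chain}
I_C=e_C+I_{C^-}+I_{C^+}.
\end{equation}
Over the relevant window length $\ell_*=\Lambda/I$, a tree pays a penalty for its splits and misses the information inside its leaves. This leads to the complexity
\[
K(\cT)=1+\sum_{C\in\cT}\log(2+\ell_*e_C)+\ell_*\sum_{C\text{ leaf}}I_C .
\]

\begin{proposition}\label{prop:oracle}
Let Assumption~\ref{ass:1} hold. Let $\cT$ be a deterministic tree with $K(\cT)=o(\Lambda)$ whose leaves have length at least $e^{-\Lambda/20}$. Then $\cD(\kappa)=O_P(K(\cT)+\varrho)$.
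\end{proposition}

The form of the penalty in \eqref{eq:Gamma} matters. The usual charge of $\frac12\log(k-s)$ per split can be of order $\Lambda$ for a local change, which would already spoil the leading term. Our penalty depends only on the evidence $y_C$. This also avoids logarithmic losses in Theorem~\ref{thm:price}.

For any fixed change with $V<\infty$, full trees of slowly growing depth have $K=o(\Lambda)$, so the test is first-order optimal without any regularity. For the limit law we need $K=o(\sqrt\Lambda)$. We obtain this by following each turning point of $r$ down to a depth $o(\sqrt\Lambda)$ and using monotonicity in between. The lower bounds in Section~\ref{sec:price} come from the fact that distinguishable alternatives have to share the false alarm probability.

\section{The rank test versus the DOM and Wilcoxon procedures}\label{sec:comp}
For the statistics \eqref{eq:U}, with threshold $c_m$ and change $\Delta_m$ in the mean of the kernel, the comparison in \cite{KS} is based on the delay
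\[
(1+o(1))\,\frac{c_m\sqrt m}{|\Delta_m|}\Big(1+\frac{k^*}{m}\Big).
\]
For late changes, the centering of their limit law also depends on the historic data. In \eqref{eq:law} the delay is logarithmic in $k^*$ and the centering is deterministic. Under the assumptions of Theorem~\ref{thm:main}, the influence of the historic sample is therefore a feature of the scheme \eqref{eq:U} and can be avoided.

One may combine the DOM or Wilcoxon kernel with other weights, with Page's scheme or with moving windows. Theorems~\ref{thm:lower} and~\ref{thm:main} cover all such choices at once.

\begin{corollary}\label{cor:dom}
Under the assumptions of Theorem~\ref{thm:main}, let $\sigma$ be any procedure and $k^*\notin\mathcal E$. Then $P(k^*<\sigma<\tau-\varepsilon b_m)\to0$ for every $\varepsilon>0$.
\end{corollary}

This is a counterpart for delay times of the theorem of Chernoff and Savage \cite{CS} that suitable rank tests lose nothing against the $t$-test. Here the comparison is made on the same data, against all competitors, and for fixed as well as local changes.

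For a shift $d$ in standard normal data, $I=d^2/2$ and $V=d^2$. The delay of the rank test is thus asymptotically $N(2\Lambda/d^2,8\Lambda/d^4)$, and no DOM procedure improves on this outside its exceptional set, even if it is given the mean, the variance and $d$. For local shifts in the three examples of \cite{KS}, $I\sim d^2\mathcal I/2$ and $V\sim2I$, where $\mathcal I$ is the Fisher information. At unit variance, $\mathcal I$ equals $1$, $2$ and $2$ for the normal, Laplace and $t(3)$ distributions. So the same test is asymptotically twice as fast for the two heavier-tailed laws.

\section{Conclusions}\label{sec:concl}
There is an optimal limit law for the delay time, and one distribution-free test attains it for early and late changes. For piecewise monotone likelihood ratios, knowing the right kernel brings no gain at the level of the limit law. It starts to matter exactly at quadratic variation or, more generally, when \eqref{eq:entropy} fails.

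The results have limits. Assumption~\ref{ass:1} excludes bounded $k^*$ and changes very close to the detection boundary. Theorem~\ref{thm:price} gives the order of the excess delay but not its constant. Dependence is treated only for autoregressions. Finally, the threshold comes from a union bound and is conservative, and the asymptotics are driven by a logarithm. We have not studied the delay in small samples.

\section{Proofs}\label{sec:proofs}
The symbol $\lesssim$ hides constants that do not depend on $m$. We put $\ell_0=\Lambda/(2I)$ and $\ell_1=\lceil2\Lambda/I\rceil$. Under Assumption~\ref{ass:1}, $\Lambda\lesssim\log k^*$ and $\ell_1=o(k^*)$.

\subsection{Proofs of Sections~\ref{sec:stat} and~\ref{sec:lower}}
\begin{proof}[Proof of Theorem~\ref{thm:level}]
Fix a window. Under $P_\infty$, given the counts at depth $j$, the counts $n_{C^-}$ for the cells $C$ of depth $j$ are independent and binomial with parameters $n_C$ and $1/2$. Chernoff's bound gives $P_\infty(y_C>y\mid n_C)\le2e^{-y}$. The function $e^y(2+y)^{-2}$ has derivative $ye^y(2+y)^{-3}$, so
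\[
\E_\infty\Big(\frac{e^{y_C}}{3(2+y_C)^2}\,\Big|\,n_C\Big)\le\frac13\Big(\frac14+2\int_0^\infty\frac{y\,dy}{(2+y)^3}\Big)=\frac14 .
\]
Bound the maximum in $e^{\Gamma(s,k)}$ by a sum and condition depth by depth. Since trees are counted by the Catalan numbers,
\[
\E_\infty e^{\Gamma(s,k)}\le\sum_{\cT}4^{-|\cT|}=\sum_{j\ge0}\frac1{j+1}\binom{2j}{j}4^{-j}=2 .
\]
At time $k$ only scales $i<\nu_k$ can occur. Scale $i$ is active with probability $2^{-i}$, and it then gives at most $\nu_k$ windows of length at most $2^i\nu_k$. By Markov's inequality the alarm probability is at most
\[
\sum_{0\le i<\nu_k}2^{-i}\,\nu_k\cdot\frac{2\alpha\,2^i\nu_k}{4k\nu_k^5}=\frac{\alpha}{2k\nu_k^2}.
\]
The sum over $k$ is at most $\frac\alpha2\sum_{\nu\ge1}\nu^{-2}<\alpha$.
\end{proof}

\begin{lemma}\label{lem:walk}
Let $I=O(1)$ and $V=O(I)$.
\begin{itemize}
\item[a)] $P(\inf_\ell L_\ell\le-y)\le e^{-y}$ for all $y>0$.
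\item[b)] If $y\to\infty$, then $I\,T(y)/y\to1$ in probability. For any $x>0$ we have $I\,(T(x+y)-T(x))\le(1+o_P(1))y$, with equality if $\sup r=O(1)$.
\item[c)] Under Assumptions~\ref{ass:1} and~\ref{ass:2}, $V\asymp I$ and $(T(\Lambda)-\Lambda/I)/b_m\overset D\to N(0,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
a) The process $e^{-L_\ell}$ is a nonnegative supermartingale starting at one.

b) Kolmogorov's inequality gives $\max_{\ell\le3y/I}|L_\ell-\ell I|=O_P(\sqrt y)$, which proves the first claim. Let $T'$ denote the passage times of the walk restarted at $T(x)$. Then $T(x+y)-T(x)\le T'(y)$. If $r$ is bounded, this difference is also at least $T'(y-\log\sup r)$ for large $y$.

c) For all $r\ge0$,
\[
r|\log r|^3+\big|r\log^2r-2(r\log r-r+1)\big|\lesssim|r-1|^3 .
\]
In the local case this gives $V\sim2I$ and Lyapunov's condition. So in both cases $(L_\ell-\ell I)/\sqrt{\ell V}$ is asymptotically standard normal for $\ell=\lfloor\Lambda/I+xb_m\rfloor$. By time reversal and a), $\max_{j\le\ell}L_j=L_\ell+O_P(1)$. Since $\ell V\to\infty$ and $(\ell I-\Lambda)/\sqrt{\ell V}\to x$, we obtain $P(T(\Lambda)\le\ell)=P(\max_{j\le\ell}L_j\ge\Lambda)\to\Phi(x)$.
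\end{proof}

The likelihood ratio of $P$ to $P_\infty$ at monitoring time $k^*+\ell$ is $e^{L_\ell}$. Hence, for any event $A\subset\{k^*<\sigma<\infty\}$ that is determined by time $\sigma$,
\begin{equation}\label{eq:com}
P\big(A,\ \sigma-k^*<T(x)\big)\le e^xP_\infty(A).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal E$ consist of those $k\ge3$ for which there is an $\ell(k)\ge1$ with
\[
P_\infty\big(k<\sigma\le k+\ell(k)\big)>\ell(k)\,\frac{\log k}{k}.
\]
Let $k_1$ be the smallest element of $\mathcal E\cap[N,2N]$, and let $k_{i+1}$ be the smallest one that is at least $k_i+\ell(k_i)$. The intervals $[k_i,k_i+\ell(k_i))$ cover this set, and the intervals $(k_i,k_i+\ell(k_i)]$ are disjoint. Therefore $|\mathcal E\cap[N,2N]|\le\sum_i\ell(k_i)\le2N/\log N$.

For $k^*\notin\mathcal E$ and $x=\Lambda-3\varrho$, \eqref{eq:com} and Lemma~\ref{lem:walk}\,b) give
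\[
P\big(0<\sigma-k^*<T(x)\big)\le P(T(x)>\ell_1)+e^x\ell_1\frac{\log k^*}{k^*}=o(1)+O\Big(\frac{\Lambda}{(\log k^*)^2}\Big)\to0 .
\]
By the same lemma, $I(T(\Lambda)-T(x))\le4\varrho$ with probability tending to one.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:oracle}}
The Dvoretzky--Kiefer--Wolfowitz inequality, together with Doob's inequality for the supremum norm, yields
\begin{equation}\label{eq:emp}
\max_{\ell\le\ell_1}\sup_u\Big|\sum_{j\le\ell}\big(1_{\{U_j<u\}}-\mu[0,u)\big)\Big|=O_P(\sqrt{\ell_1}).
\end{equation}
By Pinsker's inequality, $|\mu(A)-|A||\le\sqrt I$ for all Borel sets $A$. Let $y_C^\circ$ denote \eqref{eq:y} computed from the $U_j$, and put $\eta=\sqrt I\,e^{-2\Lambda/5}$.

\begin{lemma}\label{lem:rank}
Let Assumption~\ref{ass:1} hold. For each $j$ let $\zeta_j\ge1$ be independent of $U_j$, with $\max_j\E\zeta_j=O(1)$. With probability tending to one, the following holds simultaneously for all windows in $\{1,\dots,\ell_1\}$ of length at least $\ell_0$ and all numbers $u_j\in[0,1)$ with $|u_j-U_j|\le\eta\zeta_j$ on the window. If $y_C$ is computed from the $u_j$, then
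\[
\big|\sqrt{y_C}-\sqrt{y_C^\circ}\big|\le e^{-\Lambda/5}\qquad\text{for all cells with }|C|\ge2e^{-\Lambda/20}.
\]
\end{lemma}
\begin{proof}
The cells of length at least $e^{-\Lambda/20}$ have at most $e^{\Lambda/20}+1$ endpoints. Call $j\le\ell_1$ \emph{doubtful} if $U_j$ is within $\eta\zeta_j$ of one of them. Only doubtful indices can alter the counts in question.

The probability that $r(U_j)>e^{\Lambda/20}$ for some $j\le\ell_1$ is $\lesssim\ell_1(V+I^2)/\Lambda^2\to0$. The expected number of doubtful $j$ with $r(U_j)\le e^{\Lambda/20}$ is
\[
\lesssim\ell_1e^{\Lambda/10}\eta\lesssim\Lambda I^{-1/2}e^{-3\Lambda/10}.
\]
So, with probability tending to one, there are at most $I^{-1/2}e^{-\Lambda/4}$ doubtful indices. If $I>e^{-\Lambda/2}$ there are none, and $y_C=y_C^\circ$.

Let $I\le e^{-\Lambda/2}$. By \eqref{eq:emp} and Pinsker's inequality, in a window of length $\ell\ge\ell_0$ both versions of the counts $n_{C^\pm}$ equal $(1+o_P(1))\ell|C|/2$, uniformly in the window and in $C$. Write $\vartheta=n_{C^-}/n_C$. The partial derivatives of \eqref{eq:y} in $n_{C^-}$ and $n_{C^+}$ are $\log(2\vartheta)$ and $\log(2-2\vartheta)$, and $y_C\ge n_C(2\vartheta-1)^2/2$. On the convex region $\vartheta\in[1/4,3/4]$, $n_C\ge\ell_0|C|/2$, the function $\sqrt{y_C}$ is therefore Lipschitz with constant $\lesssim(\ell_0|C|)^{-1/2}$. It changes by
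\[
\lesssim I^{-1/2}e^{-\Lambda/4}\big(\ell_0e^{-\Lambda/20}\big)^{-1/2}=o(e^{-\Lambda/5}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
By Theorem~\ref{thm:level}, $P_\infty(k^*<\kappa\le k^*+\ell)\le\ell/k^*$ for all $\ell$. The proof of Theorem~\ref{thm:lower} thus gives $P(\cD(\kappa)<-4\varrho)\to0$, without exceptional change times. It remains to prove the upper bound. Write $K=K(\cT)$ and $n=m+k^*$.

\emph{Step 1: the ranks.} Almost surely,
\[
(n+j)(R_{k^*+j}-U_j)=\xi_{k^*+j}-U_j+\sum_{i\le n}\big(1_{\{F(X_i)<U_j\}}-U_j\big)+\sum_{i<j}\big(1_{\{U_i<U_j\}}-U_j\big).
\]
Uniformly in $j\le\ell_1$, the first sum is $O_P(\sqrt n)$ and the second is $O_P(\sqrt{\ell_1})+O(\ell_1\sqrt I)$. Since $n\ge k^*=e^\Lambda/I$,
\[
\max_{j\le\ell_1}|R_{k^*+j}-U_j|=O_P\big(\sqrt I\,e^{-\Lambda/2}\big)=o_P(\eta).
\]
Hence Lemma~\ref{lem:rank} applies to the ranks, with $\zeta_j=1$.

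\emph{Step 2: the windows.} Condition on the offsets. Let $g=2^i$, with $i\ge0$ minimal such that $g\ge\ell_1/\nu_{k^*}$. Then $g=O(1/I)$. Let $s=k^*+j_0$ be the first time from $k^*$ on with $s\equiv o_i\pmod g$, so that $j_0<g$. Consider the windows $(s,k^*+\ell]$ with
\begin{equation}\label{eq:windows}
j_0+\ell_0\le\ell\le\ell_1,\qquad \ell\equiv j_0\pmod g .
\end{equation}
They are admissible, and for large $m$ their thresholds are at most $\Lambda+6\varrho$. In Steps 3 and 4 we show that, uniformly over \eqref{eq:windows},
\begin{equation}\label{eq:key}
\Gamma(s,k^*+\ell)\ge L_\ell-O_P(K).
\end{equation}

\emph{Step 3: the penalty.} Let $Z_C$ be the maximum of $\sqrt{y_C^\circ}$ over these windows. If $\mu(C)=0$, then $Z_C=0$. Otherwise we use $y_C^\circ\le(n_{C^-}-n_{C^+})^2/\max(1,n_C)$, where the counts now refer to the $U_j$.

As the window grows, $n_{C^-}-n_{C^+}$ is a random walk. Its steps have second moment $\mu(C)$ and, by Pinsker's inequality, squared mean at most $2\mu(C)e_C$. Doob's inequality gives
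\[
\E\max_{\ell\le\ell_1}(n_{C^-}-n_{C^+})^2\le\ell_1\mu(C)\,(8+4\ell_1e_C).
\]
In all the windows, $n_C$ is at least the count $n_C'$ among the first $\lceil\ell_0\rceil$ indices after $j_0$. This count is binomial, so $\E(1/\max(1,n'_C))\le2/(\ell_0\mu(C))$. By the Cauchy--Schwarz inequality,
\[
\E Z_C\lesssim\sqrt{1+\ell_*e_C}\le\sqrt{1+\Lambda}.
\]
The function $y-\log(3(2+y)^2)$ has derivative in $[0,1]$. On the event of Step 1 we therefore have
\[
\Gamma(s,k^*+\ell)\ge\sum_{C\in\cT}y_C^\circ-\sum_{C\in\cT}\Big(\log3+4\log(2+Z_C)+2e^{-\Lambda/5}Z_C\Big).
\]
By Jensen's inequality, the last sum has expectation $\lesssim K$.

\emph{Step 4: the likelihood.} Let $q$ be the density equal to $\mu(C)/|C|$ on each leaf $C$. The sum $\sum_{C\in\cT}y_C^\circ$ telescopes to the maximal log-likelihood among the densities that are constant on the leaves. Thus
\[
\sum_{C\in\cT}y_C^\circ\ge\sum_{j_0<j\le\ell}\log q(U_j)=L_\ell-L_{j_0}-W_\ell,\qquad W_\ell=\sum_{j_0<j\le\ell}\log\frac rq(U_j).
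\]
The random walk $W_\ell$ has drift $\sum_{C\text{ leaf}}I_C\ge0$, and $\E e^{-W_\ell}\le1$ implies $\E W_\ell^-\le1$. Hence $\E W_{\ell_1}^+\lesssim K$, and Doob's inequality gives $\max_{\ell\le\ell_1}W_\ell^+=O_P(K)$. Likewise $\E L_{j_0}^+\le gI+1=O(1)$. This proves \eqref{eq:key}.

\emph{Step 5: stopping.} Given $\delta>0$, choose $M$ such that $e^{-M}\le\delta$ and such that, for large $m$, the error in \eqref{eq:key} is at most $MK$ with probability at least $1-\delta$. Put
\[
x=\Lambda+6\varrho+MK+M\sim\Lambda ,
\]
and let $\ell$ be the first time from $T(x)$ on with $\ell\equiv j_0\pmod g$. By Lemma~\ref{lem:walk}\,b), this $\ell$ satisfies \eqref{eq:windows} with probability tending to one. By the strong Markov property and Lemma~\ref{lem:walk}\,a), $L_\ell>x-M$ with probability at least $1-\delta$.

On these events there is an alarm at time $k^*+\ell$. So $\kappa-k^*\le T(x)+g$ with probability at least $1-2\delta-o(1)$. Finally, $I(T(x)-T(\Lambda))=O_P(K+\varrho)$ by Lemma~\ref{lem:walk}\,b).
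\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:price}\,a)}
For any constant $c>0$,
\begin{equation}\label{eq:IC}
I_C\le\int_C\Big(r\log\frac rc-r+c\Big),
\end{equation}
because the right-hand side is minimal, and equal to $I_C$, at $c=\mu(C)/|C|$. We also use
\begin{equation}\label{eq:elem}
(1-x)^2\le x^2\log x^2-x^2+1\quad(x\ge0),\qquad x^2\log x^2-x^2+1\le2(1-x)^2\quad(0\le x\le1).
\end{equation}
The first inequality reduces to $x\log x-x+1\ge0$. The second follows from Taylor's formula at $x=1$, since the second derivative is $4+4\log x\le4$.

\begin{lemma}\label{lem:count}
Let $Q$ be a cell on which $\sqrt r$ has $p$-variation $v<\infty$. Put $z=2\ell_*|Q|v^2$ and $\cT_Q=\{C\subset Q:\ell_*I_C>1\}$. Then $\cT_Q$ is closed under taking parents inside $Q$, its cells have length at least $|Q|/z$, and
\[
|\cT_Q|+\sum_{C\in\cT_Q}\log(2+\ell_*e_C)\lesssim z^{p/(p+2)} .
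\]
\end{lemma}
\begin{proof}
The first claim follows from \eqref{eq:chain}. Taking $c=\sup_Cr$ in \eqref{eq:IC} and using \eqref{eq:elem} gives $I_C\le2|C|\omega_C^2$, where $\omega_C\le v$ is the oscillation of $\sqrt r$ on $C$. This proves the second claim.

A cell of length $2^{-j}|Q|$ with $\ell_*I_C>t$ has $\omega_C^2>v^22^jt/z$. The cells of this length satisfy $\sum_C\omega_C^p\le v^p$. Hence
\[
\#\{C\subset Q:\ell_*I_C>t\}\le\sum_{j\ge0}\min\Big(2^j,\Big(\frac z{2^jt}\Big)^{p/2}\Big)\lesssim\Big(\frac zt\Big)^{p/(p+2)} .
\]
Sum this over $t=1,2,4,\dots$. A cell of $\cT_Q$ is then counted at least a constant times $\log(2+\ell_*I_C)$ times, and $e_C\le I_C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}\,a)]
Take $\cT=\cT_{[0,1)}$, for which $z\le2B\Lambda$. Each of the $|\cT|+1$ leaves satisfies $\ell_*I_C\le1$ and has length $\gtrsim1/\Lambda$. So $K(\cT)\lesssim\Lambda^{p/(p+2)}$. The claim follows from Proposition~\ref{prop:oracle} and $\varrho\le\Lambda^{1/3}$.
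\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show $\cD(\kappa)=o_P(\sqrt\Lambda)$. For $r\in\cR_p(B)$ with $p<2$ this has just been proved. So let $r$ be monotone between consecutive points of a set $\mathcal Z\supset\{0,1\}$ of bounded cardinality.

\emph{Step 1: the information is not concentrated.} Consider the probability measure $\pi(A)=I^{-1}\int_A(r\log r-r+1)$. By \eqref{eq:IC} with $c=1$, we have $\ell_*I_C\le\Lambda\pi(C)$. We claim that, uniformly in $m$,
\begin{equation}\label{eq:UI}
\sup_{|A|\le\delta}\pi(A)=o\Big(\frac1{\log(1/\delta)}\Big)\qquad(\delta\to0).
\end{equation}
For a fixed change, the part of $A$ where $r\le\delta^{-1/2}$ contributes $O(\sqrt\delta\log(1/\delta))$. The rest contributes
\[
\lesssim\frac1{\log(1/\delta)}\int_{\{r>\delta^{-1/2}\}}r\log^2r ,
\]
and the integral tends to zero. For a local change, H\"older's inequality gives $\pi(A)\le I^{-1}\int_A(r-1)^2\lesssim\delta^{1/3}$. This proves \eqref{eq:UI}. In particular, the set $S_j$ of points within $7\cdot2^{-j}$ of $\mathcal Z$ satisfies $\pi(S_j)=o(1/j)$ uniformly in $m$.

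\emph{Step 2: the tree.} Call a cell $C$ \emph{special} if its distance from $\mathcal Z$ is less than $2|C|$. The root is special, and so is the parent of any special cell. Call a cell \emph{regular} if it is not special but its parent is. At each depth there are boundedly many cells of either kind, and the special cells of depth $j$ lie in $S_j$.

Let $Q$ be regular of depth $j$, and let $3Q$ be the union of $Q$ and its two neighbours. All points of $3Q$ are at a distance between $|Q|$ and $7|Q|$ from $\mathcal Z$. Hence $3Q\subset S_j$, the sets $3Q$ have bounded overlap, and $r$ is monotone on $3Q$.

By monotonicity, $|\sqrt r-1|\ge\sup_Q|\sqrt r-1|$ on one of the two neighbours. By \eqref{eq:elem}, the total variation $v$ of $\sqrt r$ on $Q$ therefore satisfies
\[
|Q|v^2\le4\int_{3Q}(\sqrt r-1)^2\le4I\pi(3Q).
\]
So Lemma~\ref{lem:count} applies with $p=1$ and $z\le8\Lambda\pi(3Q)$.

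Fix $\varepsilon\in(0,1)$ and put $J=\lceil\varepsilon\sqrt\Lambda\rceil$. Let $\cT$ consist of the special cells of depth less than $J$, together with the sets $\cT_Q$ for all regular $Q$ of depth at most $J$. This is a tree. Its leaves have length at least $2^{-J}/(16\Lambda)$, which exceeds $e^{-\Lambda/20}$ for large $m$.

\emph{Step 3: the complexity.} The root contributes $O(\log\Lambda)$ to $K(\cT)$. Group the other special and regular cells by depth into ranges $[j,2j)$, where $j=1,2,4,\dots$ and $j\le J$. Each range contains $O(j)$ such cells.

By \eqref{eq:chain}, the special cells in a range satisfy $\sum\ell_*e_C\le\Lambda\pi(S_j)\lesssim\Lambda/j$. By concavity and $j\lesssim\sqrt\Lambda$, they contribute
\[
\sum\log(2+\ell_*e_C)\lesssim j\log(2+\Lambda/j^2)\lesssim(\Lambda j)^{1/3}.
\]
By Lemma~\ref{lem:count}, H\"older's inequality and bounded overlap, the sets $\cT_Q$ of the regular cells in the range contribute
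\[
\lesssim\sum_Q\big(\Lambda\pi(3Q)\big)^{1/3}\lesssim j^{2/3}\big(\Lambda\pi(S_j)\big)^{1/3}\lesssim(\Lambda j)^{1/3}.
\]
The sum over all ranges is $\lesssim(\Lambda J)^{1/3}$, and this also bounds $|\cT|$.

A leaf either satisfies $\ell_*I_C\le1$ or is special of depth $J$. The leaves of the second kind contribute at most $\Lambda\pi(S_J)=o(\sqrt\Lambda)$. Altogether $\limsup_mK(\cT)/\sqrt\Lambda\lesssim\varepsilon^{1/3}$, with a constant that does not depend on $\varepsilon$. Letting $\varepsilon\to0$ slowly gives trees with $K(\cT)=o(\sqrt\Lambda)$. Proposition~\ref{prop:oracle} now yields $\cD(\kappa)=o_P(\sqrt\Lambda)$.

\emph{Step 4: the limit law.} Since $Ib_m\asymp\sqrt\Lambda$, Lemma~\ref{lem:walk}\,c) gives \eqref{eq:law}. For any procedure of level $\alpha$, the event $\{\sigma>k^*\}$ is independent of $T(\Lambda)$ and has probability at least $1-\alpha$. For $\sigma=\tau$ this gives the conditional limit. For general $\sigma$ it gives \eqref{eq:best}, by Theorem~\ref{thm:lower} and $\varrho=o(\sqrt\Lambda)$.
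\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dom}]
We have $I(\tau-\sigma)\le\cD(\kappa)-\cD(\sigma)$. On $\{\sigma>k^*\}$, outside an event of vanishing probability, this is at most $o_P(\sqrt\Lambda)+4\varrho=o_P(Ib_m)$.
\end{proof}

\subsection{Remaining proofs of Section~\ref{sec:price}}
\begin{lemma}\label{lem:pack}
Let $a\in(0,1]$ and $\Lambda_0=\log(Na^2)\to\infty$. Let $\cF$ be a finite set of densities such that $H=\log|\cF|$ satisfies $\log\Lambda_0=o(H)$ and $H=o(\Lambda_0)$. Suppose that, for a constant $B$ and all $r\ne r'$ in $\cF$,
\[
|\log r|\le B,\qquad \frac{a^2}B\le I(r)\le Ba^2,\qquad\int(\sqrt r-\sqrt{r'})^2\ge\frac{10Ba^2H}{\Lambda_0}.
\]
Then, uniformly over such sets and over all procedures $\sigma$,
\[
\frac1{N|\cF|}\sum_{r\in\cF}\sum_{N<k\le2N}P_{k,r}\big(\sigma>k,\ \cD(\sigma)\le H/4\big)\to0 .
\]
\end{lemma}
\begin{proof}
Put $t_0=\lfloor\Lambda_0/(2Ba^2)\rfloor$, $t_1=\lceil2B\Lambda_0/a^2\rceil$ and $x=\Lambda_0+H/2$. For all $k$ and $r$ in the sum, $\Lambda=\Lambda_0+O(1)$ and $V\lesssim I$. By Lemma~\ref{lem:walk}\,b), with probability tending to one uniformly,
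\[
T(3\Lambda_0/4)>t_0,\qquad T(x)\le t_1,\qquad I\big(T(x)-T(\Lambda)\big)>H/4 .
\]
It therefore suffices to bound the average probability of $0<\sigma-k<T(x)$ on this event. We use that $\sum_kP_\infty(0<\sigma-k\le t)\le t$ for every $t$.

By \eqref{eq:com}, the case $\sigma-k<t_0$ contributes at most $e^{3\Lambda_0/4}t_0/N\lesssim\Lambda_0e^{-\Lambda_0/4}\to0$.

For the other case, let $A_{k,r}$ be the event that $r$ is the unique maximizer of the likelihood in $\cF$, based on the $t_0$ observations after time $k$. For fixed $k$ these events are disjoint. Markov's inequality for the square root of each likelihood ratio gives, for large $m$,
\[
P_{k,r}(A_{k,r}^c)\le\sum_{r'\ne r}\Big(1-\frac12\int(\sqrt r-\sqrt{r'})^2\Big)^{t_0}\le e^He^{-2H}\to0 .
\]
By \eqref{eq:com} and disjointness, the remaining contribution is at most
\[
\frac{e^x}{N|\cF|}\sum_k\sum_rP_\infty\big(A_{k,r},\ t_0\le\sigma-k\le t_1\big)\le\frac{e^xt_1}{N|\cF|}\lesssim\Lambda_0e^{-H/2}\to0 .\qedhere
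\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}\,b) and c)]
For each $M\ge1$ there is a set $\Sigma_M\subset\{-1,1\}^M$ with $|\Sigma_M|\ge e^{M/8}$ whose elements differ pairwise in at least $M/4$ coordinates. This is the Gilbert--Varshamov bound, obtained by greedy selection and Hoeffding's inequality. For $\omega\in\Sigma_M$ define
\[
w_{M,\omega}(u)=M^{-1/p}\,\omega_i\,\frac{\sin(2\pi Mu)}{2\pi},\qquad\frac{i-1}M\le u<\frac iM .
\]
These functions integrate to zero and satisfy
\begin{gather}
|w_{M,\omega}(u)-w_{M,\omega}(u')|\le M^{-1/p}\min(M|u-u'|,1)\le|u-u'|^{1/p},\label{eq:hold}\\
\int(w_{M,\omega}-w_{M,\omega'})^2\gtrsim M^{-2/p}\qquad(\omega\ne\omega').\label{eq:sep}
\end{gather}

b) Let $\cF$ consist of the densities $r(u)=1+a(u-\frac12+w_{M,\omega}(u))$, $\omega\in\Sigma_M$. They take values in $[1/3,5/3]$ and are nondecreasing if $p=1$. Since $\|u-\frac12\|_2>1/(2\pi)\ge\|w_{M,\omega}\|_\infty$, we have $I\asymp\int(r-1)^2\asymp a^2$. By \eqref{eq:hold}, $v_p(\sqrt r)\le2a$. So $\cF\subset\cR_p(B_0)$ for an absolute constant $B_0$.

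Here $H\asymp M$. By \eqref{eq:sep}, Lemma~\ref{lem:pack} applies for $M=\lfloor c\Lambda_0^{p/(p+2)}\rfloor$ with a small absolute constant $c$. Choose $r\in\cF$ for which the average over $k$ is smallest.

c) Let $p=2$. Draw $\omega^{(j)}$ independently and uniformly from $\Sigma_{2^j}$, and set
\[
r(u)=\frac12+u+\frac13\sum_{j\ge1}w_{2^j,\omega^{(j)}}(u).
\]
The last term is bounded by $1/6$, so $r\in[1/3,5/3]$ and $I\asymp1$. Summing the first bound in \eqref{eq:hold} over $j$ shows that $r$ is H\"older continuous with exponent $1/2$ and an absolute constant. Thus $r\in\cR_2(B_0)$, after enlarging $B_0$.

Choose $j$ with $c\sqrt{\Lambda_0}/2<2^j\le c\sqrt{\Lambda_0}$, and condition on all $\omega^{(i)}$ with $i\ne j$. Lemma~\ref{lem:pack} applies to the resulting family, uniformly in the conditioning. So the left-hand side of \eqref{eq:price} tends to zero in expectation over $r$. Along a subsequence it then tends to zero for almost every $r$.
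\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
Assume \eqref{eq:entropy}. Take $\varepsilon_\nu=\delta_\nu\nu^{-1/4}$, with $\delta_\nu\to0$ so slowly that $\log M(\varepsilon_\nu)=o(\sqrt\nu)$. Average the members of a maximal $\varepsilon_\nu$-separated subset of $\cR$ over the cells of depth $\lfloor\nu/100\rfloor$, and call the resulting set $\cF_\nu$. For every $r\in\cR$ there is a $q\in\cF_\nu$ with
\[
\int r\log\frac rq\le B\int(r-q)^2=o(\nu^{-1/2}),
\]
uniformly in $r$. In Section~\ref{sec:stat}, replace \eqref{eq:Gamma} by
\[
\Gamma'(s,k)=\log\Big(\frac1{|\cF_{\nu_k}|}\sum_{q\in\cF_{\nu_k}}\prod_{s<t\le k}q(R_t)\Big).
\]
As $\E_\infty e^{\Gamma'}=1$, Theorem~\ref{thm:level} still holds.

On the windows \eqref{eq:windows}, $\nu_k$ takes at most two values, both equal to $\Lambda/\log2+O(1)$. Since $I\ge1/B$, with probability tending to one there are no doubtful indices in the proof of Lemma~\ref{lem:rank}. Then $q(R_{k^*+j})=q(U_j)$ for all $j\le\ell_1$. Step 4 of the proof of Proposition~\ref{prop:oracle}, applied to the above $q$, gives \eqref{eq:key} for $\Gamma'$ with some $K=o(\sqrt\Lambda)$. Step 5 of that proof yields the first claim.

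If \eqref{eq:entropy} fails, there are $\varepsilon\to0$ and $\varepsilon$-separated sets $\cF\subset\cR$ with $H=\log|\cF|\asymp\varepsilon^{-2}$. Distinct members satisfy $\int(\sqrt r-\sqrt{r'})^2\ge\varepsilon^2/(4B)$. Apply Lemma~\ref{lem:pack} with $a=1$ and $N=\lceil\exp(40B^2H/\varepsilon^2)\rceil$, so that $H\asymp\sqrt{\Lambda_0}$. For any procedure of level $\alpha$ we obtain $r\in\cR$ and $k^*\in(N,2N]$ with $P(\cD(\sigma)>H/4)\ge1-\alpha-o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ar}}
Put $\rho_t=t^{-1/2}\log t$, $\mathbf X_t=(X_{t-1},\dots,X_{t-p_0})$ and $\hat\epsilon_t(\psi)=X_t-\psi^\top\mathbf X_t$.

\emph{Level.} Without a change, the normalized design matrix converges almost surely to a positive definite limit. The least squares score at the true parameter is a martingale with stationary square integrable increments. By martingale convergence and Kronecker's lemma it is $o(\sqrt t\log t)$ almost surely. So the estimation error is $o(\rho_t)$, and $\phi$ lies in all the balls with probability tending to one. On this event any alarm is also an alarm for the i.i.d.\ residuals $\hat\epsilon_t(\phi)$, and Theorem~\ref{thm:level} gives the level.

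Now let there be a change, and put $n=m+k^*$. Up to time $k^*+\ell_1$ the estimators use pre-change data only. With probability tending to one, the balls at the times in $(k^*,k^*+\ell_1]$ therefore contain $\phi$ and lie within $2\rho_n$ of it.

\emph{Lower bounds.} The residuals $\hat\epsilon_t(\phi)$ are independent, and they equal $\epsilon_t+d'$ for $t>n+p_0$. The log-likelihood ratio thus differs from $L_\ell$ only through its first $p_0$ terms. These are $O_P(1)$, because the density is continuous and positive. Outside an event of vanishing probability, \eqref{eq:com} hence holds with an extra factor $e^{\varrho/2}$, which does not affect the proof of Theorem~\ref{thm:lower}. The lower bound on $\cD(\kappa)$ in Proposition~\ref{prop:oracle} also persists, since an alarm in $(k^*,k^*+\ell_1]$ requires an alarm at $\psi=\phi$.

\emph{Upper bound.} For $|\psi-\phi|\le2\rho_n$ we have $|\hat\epsilon_t(\psi)-\hat\epsilon_t(\phi)|\le\delta_t:=2\rho_n|\mathbf X_t|$. The number of $i<t$ with $\hat\epsilon_i(\psi)<\hat\epsilon_t(\psi)$ therefore lies between the two sums
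\[
N_t^\pm(x)=\sum_{i<t}1_{\{\hat\epsilon_i(\phi)\pm\delta_i<x\}},\qquad\text{evaluated at }x=\hat\epsilon_t(\phi)\mp\delta_t .
\]
The $\delta_i$ are predictable and the density is bounded. So the compensator of $N_t^\pm(x)$ differs from $tF(x)$ by $O(\sum_{i\le2n}\delta_i+\ell_1\sqrt I+1)$, uniformly in $x$ and $t\le n+\ell_1$. Apply the maximal Azuma inequality at the points $F^{-1}(i/n)$, $0<i<n$, and use monotonicity in $x$. This gives
\[
\max_{t\le n+\ell_1}\sup_x|N_t^\pm(x)-tF(x)|=O_P\big(\sqrt n\log n+\ell_1\sqrt I\big).
\]
Moreover, $\rho_n\le\rho_{k^*}=\sqrt I\,e^{\varrho-\Lambda/2}=o(\eta)$. With probability tending to one, the residual ranks thus satisfy
\[
|R_{k^*+j}(\psi)-U_j|\le\eta\zeta_j,\qquad \zeta_j=1+|\mathbf X_{n+j}|,
\]
for all $p_0<j\le\ell_1$ and all such $\psi$.

Each $\zeta_j$ is independent of $U_j$ and has bounded mean, so Lemma~\ref{lem:rank} applies simultaneously to all $\psi$. In Step 2 of the proof of Proposition~\ref{prop:oracle}, take $s\ge k^*+p_0$. Steps 3--5 then produce one time at which all $\psi$ give an alarm. This proves Proposition~\ref{prop:oracle} in the present model, and Theorems~\ref{thm:main} and~\ref{thm:price}\,a) follow as before. \qed

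\end{document}
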